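# PolyAudit: A Logarithmic Threshold for Auditing with Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

One counterfactual explanation suffices to audit a linear classifier for feature sensitivity, while random testing needs about $1/\epsilon$ queries. We determine how far this advantage extends to classifiers that accept an input when it passes $k$ linear rules. For rotation-invariant log-concave populations in high dimension, counterfactuals beat random testing by a power of $1/\epsilon$ if and only if $k=O(\log(1/\epsilon))$. Beyond this threshold every auditor needs $\epsilon^{-1+o(1)}$ queries. Below it, we give a faster auditor for every isotropic log-concave population, with no dependence on the dimension. Without explanations, two rules already force $\Omega(1/\epsilon)$ queries.

## 1 Introduction

Models that decide on loans or benefits are often confidential, so they must be audited through queries. Explanations make each answer more informative, and one hopes that they make audits cheap.

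Yadav, Moshkovitz and Chaudhuri [1] made this hope precise. Their auditor must detect whether changing one feature alters more than an $\epsilon$ fraction of predictions. Random testing does so with $O(1/\epsilon)$ queries, whereas a single counterfactual suffices for a linear classifier. They prove no lower bound against general auditors, and leave other hypothesis classes to future work.

We study the class of policies that accept an applicant who passes $k$ linear rules. Every counterfactual of a comfortably accepted applicant reveals one rule exactly. Should about $k$ queries then be enough? We show that they are not. The difficulty is to make sure that no rule has been missed, and slightly more than $\log(1/\epsilon)$ rules can hide one further rule almost perfectly.

Our contributions are the following.

- We prove that auditing takes $\epsilon^{-1+o(1)}$ queries once $k/\log(1/\epsilon)\to\infty$, even with exact counterfactuals at arbitrary points.
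- We give an auditor with $\epsilon^{-1+\Omega(1)}$ queries whenever $k=O(\log(1/\epsilon))$, which locates the threshold.
- For Gaussian populations, we show that the saving in the exponent decays only polylogarithmically in $k$. The proof uses a new influence inequality for polytopes of small measure.

## 2 Preliminaries

An input is a point $(x,t)\in\mathbb R^{n}\times\mathbb R$, where $t$ is the feature of interest. A *rule* is a closed halfspace. The class $\mathcal H_k$ consists of the classifiers whose acceptance region $K$ is an intersection of at most $k$ rules. We write $K_a=\{x:(x,a)\in K\}$.

As in the appendix of [1], the score compares the values $0$ and $1$ of the feature. A point $x$ is *responsive* if $(x,0)$ and $(x,1)$ receive different labels, and
$$s(h)=\mu(K_0\,\triangle\,K_1).$$
The population $\mu$ is known to the auditor. Throughout, it is log-concave with mean zero and identity covariance. Examples are the standard Gaussian $\gamma$ and, up to scaling, the uniform distribution on a ball used in [1].

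The auditor queries arbitrary points of $\mathbb R^{n+1}$ adaptively. The data scientist (DS) truthfully returns the label and a *counterfactual*: a Euclidean nearest point of $\partial K$, or nothing if the classifier is constant. Our upper bounds allow arbitrary tie-breaking. Our lower bound holds for any tie-breaking that depends only on the query and the set of nearest points.

**Definition 1** ([1]). An $(\epsilon,\delta)$-auditor answers `Yes` with probability at least $1-\delta$ when $s(h)>\epsilon$, and answers `No` with probability one when $s(h)=0$.

Let $T^*(k,\epsilon)$ be the least worst-case number of queries of an $(\epsilon,1/3)$-auditor for $\mathcal H_k$. We assume $k\ge2$ and $\epsilon\le1/2$, and put
$$L=\ln(1/\epsilon),\qquad \lambda=k/L .$$
Unspecified constants are absolute.

## 3 Auditing Intersections of Halfspaces

**The Baseline: Labels Alone.** Without explanations, random testing is already optimal for $k=2$. Choose $\lfloor 1/(2\epsilon)\rfloor$ disjoint compact intervals $I_j$ with $\mu(x_1\in I_j)>\epsilon$, and let $M$ exceed all their lengths. The slabs $\{(x,t):x_1+M(1-t)\in I_j\}$ are disjoint, and each has score above $\epsilon$. A query meets at most one slab, so distinguishing a random slab from the empty set takes $\Omega(1/\epsilon)$ queries. All savings below are therefore due to explanations.

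### 3.1 Many Rules

The hard instance is a polytope that fills a substantial part of its circumscribed ball but is thin in one direction. A hidden rule removes a random cap when $t=1$. Roundness makes the counterfactual of a rejected point hardly more likely to lie in the cap than a random applicant is. Thinness keeps the counterfactual of an accepted point close to that point.

**Theorem 1.** *There are constants $C,\lambda_0$ such that the following holds. If $\mu$ is rotation invariant, $n\ge7L$ and $\lambda_0\le\lambda\le1/\epsilon$, then*
$$T^*(k,\epsilon)\ \ge\ \epsilon^{-1+C\frac{\ln\ln\lambda}{\ln\lambda}}.$$
*This remains true if the auditor may err with probability $1/3$ on both sides.*

The proof is in §A.2.

### 3.2 Few Rules

Our auditor `AlgPoly` maintains the intersection $P$ of the rules found so far. It searches $P$ for a rejected point and turns that point into a new rule. Its speed comes from the distribution used for the search, which we describe in §4.

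**Theorem 2.** *For every $n$ and $\mu$, `AlgPoly` is an $(\epsilon,\delta)$-auditor for $\mathcal H_k$ with*
$$O\!\left(k^2\ln k\cdot\epsilon^{-1+\beta}\ln\tfrac2\delta\right)$$
*queries, where $\beta=c\min\{1,\lambda^{-4}\}$ for a constant $c>0$. For $\mu=\gamma$ one may also take*
$$\beta=\frac{c}{\ln k\cdot\min\{1+n/L,\ \ln(e+\lambda)\}}.$$

The auditor and the proof are in §A.6.

### 3.3 The Threshold

**Corollary 3.** *Let $\mu$ be rotation invariant.*

1. *Let $\epsilon\to0$, with $k=k(\epsilon)$ and $n=n(\epsilon)\ge7L$. Then $T^*\le\epsilon^{-1+\Omega(1)}$ if and only if $k=O(L)$.*
2. *If $k$ is sufficiently large, $n\ge k$ and $\epsilon\le e^{-k}$, then $T^*\ge e^{\Omega(k)}$.*
3. *Let $\mu=\gamma$, let $\epsilon$ be sufficiently small, and suppose $n\ge7L$ and $L^2\le k\le\exp(L^{1/4})$. Writing $T^*=\epsilon^{-1+\beta^*}$, we have*
$$\Omega(1/\ln^2k)\le\beta^*\le O(\ln\ln k/\ln k).$$
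*If also $n=O(L)$, the left side improves to $\Omega(1/\ln k)$.*

The proof is in §A.7.

**Table 1.** Worst-case query complexity for rotation-invariant populations with $n\ge7L$.

| Rules | Explanation | Queries |
|---|---|---|
| $k=1$ | counterfactual | $1$, by [1] |
| $k\ge2$ | none | $\Theta(1/\epsilon)$ |
| $k=O(L)$ | counterfactual | at most $\epsilon^{-1+\Omega(1)}$ |
| $k/L\to\infty$ | counterfactual | $\epsilon^{-1+o(1)}$ |

## 4 Auditor through Connections with Nets

An undiscovered rule cuts a cap from a slice of $P$. We therefore want a distribution on the slice that hits every cap of measure $\alpha$ with probability much larger than $\alpha$. This is a fractional form of an $\epsilon$-net [2].

**Definition 2.** A finite measure $\nu$ on $\mathbb R^n$ is an *$\alpha$-net* for a set $Q$ if every open halfspace $H$ satisfies
$$\nu(H)\ge\min\{1,\mu(Q\cap H)/\alpha\}.$$
Its *size* is its total mass.

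The *trivial net* $\mu|_Q/\alpha$ corresponds to random testing. A sum of $\alpha$-nets is an $\alpha$-net for the union of the sets, because $\min\{1,\cdot\}$ is subadditive.

*Stretching.* Moving samples away from a central point makes them more likely to fall in every small cap.

**Lemma 4.** *Let $Q$ be convex, and suppose every closed halfspace containing a point $m$ meets $Q$ in measure at least $w>0$. For $0<\eta<1$, let $A(x)=(x-\eta m)/(1-\eta)$. The image under $A$ of an $\alpha^{1-\eta}w^\eta$-net for $Q$ is an $\alpha$-net for $Q$.*

*Staying inside.* A stretched sample is useless if it breaks a known rule. We split the polytope into cells that can each be stretched safely. Splitting has a cost, and with few rules the gain exceeds it.

**Theorem 5.** *Let $P\subseteq\mathbb R^n$ be an intersection of at most $k$ closed halfspaces, and let $\alpha=e^{-\ell}\le1/2$. Then $P$ has an $\alpha$-net $\nu$, supported in $P$, of size $O(\alpha^{-1+\beta})$. Here $\beta$ is as in Theorem 2, with $\ell$ in place of $L$. Moreover, $\int(u\cdot z)^2d\nu(z)=O(\alpha^{-2})$ for every unit vector $u$.*

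The Gaussian case uses the following inequality, which limits the mass that a cell loses when it shrinks.

**Theorem 6.** *If $Q\subseteq\mathbb R^n$ is an intersection of at most $k$ halfspaces and $\gamma(Q)\ge e^{-D}$ with $D>0$, then*
$$I(Q):=n-\mathbb E_{X\sim\gamma}\big[|X|^2\mid X\in Q\big]\ \le\ 1440\,D\ln(e+2k/D).$$

The proofs are in §§A.3–A.5.

## 5 Discussion

**Range Checks.** The instances in Theorem 1 include the rules $0\le t\le1$. These do not affect the score. They prevent the auditor from exposing the hidden rule by submitting extreme values of the feature.

**Privacy.** Reconstructing both slices to error $\epsilon/4$ distinguishes $s(h)=0$ from $s(h)>\epsilon$. Theorem 1 is therefore also a lower bound for model extraction. It holds even when the attacker knows every rule but one.

**Computation.** Our bounds count queries. We make no claim about running time.

## 6 Related Work

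**Auditing.** The closest work is [1], whose framework we use. Yan and Zhang [3] audit demographic parity with labels. Bhattacharjee and von Luxburg [4] prove lower bounds for checking whether explanations are faithful. Our lower bound holds even though the explanations are exact and trusted.

**Learning from Counterfactuals.** Dissanayake and Dutta [5] reconstruct smooth convex classifiers to error $O(T^{-2/(d-1)})$ from $T$ counterfactuals in fixed dimension $d$. Other work treats linear models under various distances [6], trees [7], and classes such as rectangles and monotone DNFs [8]. Dobkin, Edelsbrunner and Yap [9] show that exact identification of a polytope by probes requires checking every vertex. Hiding a cap is the same underlying idea. Here the cap must have measure above $\epsilon$, and the question is how much can be gained over sampling.

**Geometric Tools.** Our hard polytope adapts Nazarov's random construction [10]. Its circumradius is the subject of the negative perceptron problem [11], and we prove the estimate that we need directly. De, Nadimpalli and Servedio [12, Proposition 69] show that $\gamma(Q)I(Q)=O(\log k)$ for polytopes containing the origin. Theorem 6 replaces the resulting factor $1/\gamma(Q)$ by its logarithm. Its statement was suggested by the satisfiability coding lemma [13]. Savings of order one over the logarithm of the constraint density also appear in algorithms for CNF satisfiability [14]. The first two phases of `AlgPoly` use the classical center-of-gravity method.

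## 7 Conclusions and Future Work

Counterfactuals give a polynomial advantage in auditing conjunctions of linear rules exactly when the number of rules is $O(\log(1/\epsilon))$. The precise exponent remains open. In the range of Corollary 3(3), our bounds on the saving differ by a factor $\ln\ln k$ when $n=O(L)$, and by a further factor $\ln k$ in arbitrary dimension. It would also be useful to know whether approximate counterfactuals suffice below the threshold.

## A Appendix

### A.1 Standard Facts

Facts F1–F3 can be found in [15].

- **F1.** Log-concavity is preserved by marginals and by restriction to convex sets. For convex $Q$ and linear $f$, the function $\theta\mapsto\mu(Q\cap\{f>\theta\})$ is log-concave.
- **F2.** A closed halfspace containing the mean of a log-concave distribution has probability at least $1/e$.
- **F3.** A one-dimensional log-concave density of variance one is bounded by one.
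- **F4.** A nonnegative variable $Z$ with a log-concave density has $\operatorname{Var}Z\le(\mathbb EZ)^2$ [16]. By F1 and F2, also $\Pr[Z\le u\,\mathbb EZ]\le1-e^{-u}\le u$ for $0\le u\le1$.
- **F5.** Condition $N(y,\sigma^2\mathrm{Id})$ on a convex set of probability $e^{-J}$, obtaining mean $m$ and covariance $\Sigma$. Then $\Sigma\preceq\sigma^2\mathrm{Id}$ [17]. If $\Sigma_W$ is the covariance of the projection onto a subspace $W$, then
$$|m-y|^2\le2\sigma^2J,\qquad J\ge-\tfrac12\ln\det(\Sigma_W/\sigma^2)-\tfrac12\dim W.$$

The last two inequalities hold because the relative entropy of the conditioned law is $J$, projection cannot increase relative entropy, and Gaussians maximize entropy for a given covariance.

### A.2 The Lower Bound

Put $\eta=8\ln\ln\lambda/\ln\lambda$. Taking $\lambda_0$ large makes $\eta$ small and $L$ large. Since $\ln\lambda\le L$, we have $\eta\ge8\ln L/L$. Hence factors polynomial in $L$ and $1/\eta$ are $e^{O(\eta L)}$. Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^m$.

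**Lemma 7.** *For every integer $m\in[L,7L]$ there is an intersection $P\subseteq\mathbb R^m$ of at most $k-3$ closed halfspaces such that*
$$0\in P\subseteq\{x:|x|\le1+2\eta,\ |x_1|\le\eta\},\qquad \omega(P)\ge\tfrac\eta2e^{-2\eta m}.$$

*Proof.* Let $N=\lfloor(k-5)/2\rfloor$, so that $\lambda/15\le N/m\le\lambda/2$. Write $\Psi(b)=\Pr[|N(0,1)|>b]$ and choose $b$ with $\Psi(b)=\eta m/N$. Then $b^2=(2+o(1))\ln\lambda\ge\ln\lambda$. Draw independent standard Gaussian vectors $g_1,\dots,g_N$ and set
$$P=\{x:|x_1|\le\eta,\ |g_i\cdot x|\le b\text{ for all }i\}.$$

We have $\omega(|v_1|\le\eta)\ge\eta$, since the density of $v_1$ decreases in $|v_1|$. Thus
$$\mathbb E\,\omega(P)\ge\eta(1-\eta m/N)^N\ge\eta e^{-2\eta m}.$$
As $\omega(P)\le1$, the measure requirement holds with probability at least $\frac\eta2e^{-2\eta m}>2e^{-m}$. It remains to show that the radius requirement fails with probability at most $2e^{-m}$.

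The function $e^{b^2/2}\Psi(b)$ is decreasing, so
$$N\Psi((1-\eta/2)b)\ge\eta m\,e^{\eta b^2/4}\ge\eta m\ln^2\lambda\ge m\ln\lambda.$$
Fix an $(\eta/20)$-dense subset of the sphere with at most $(1+40/\eta)^m$ points. We require each of its points $v'$ to satisfy $|g_i\cdot v'|>(1-\eta/2)b$ for at least $m$ indices. By Chernoff's bound, this fails with probability at most $(1+40/\eta)^m\lambda^{-m/8}\le e^{-m}$.

An $m\times m$ Gaussian matrix has operator norm above $2\sqrt m+r$ with probability at most $e^{-r^2/2}$. Take $r=3b\sqrt m$. There are at most $(2\lambda)^m$ ways to choose $m$ of the $g_i$ as rows. All these matrices therefore have norm at most $5b\sqrt m$, except with probability $e^{-m}$.

Suppose both events hold. Given a unit vector $v$, choose $v'$ within $\eta/20$ of it, together with $m$ indices as above. The norm bound shows that one of these indices has $|g_i\cdot(v-v')|\le\eta b/4$. For that index, $|g_i\cdot v|>(1-\eta)b$. Hence $P$ lies in the ball of radius $1/(1-\eta)\le1+2\eta$. ∎

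**Proof of Theorem 1.** Take $m\in[L,7L]$, to be fixed below, and $P$ from Lemma 7. Let $x'$ denote the first $m$ coordinates of $x$, and let $X$ have the law of $x'$ under $\mu$. The direction of $X$ is uniform and independent of its norm.

By F3 and Markov's inequality, $\Pr[1/8\le|X|\le2\sqrt m]\ge1/2$. Covering this range by $O(\ln m/\eta)$ shells gives a radius $\rho$ with
$$\Pr[(1-\eta)\rho\le|X|\le\rho]\ge e^{-O(\eta L)}.$$

*The instances.* For a unit vector $u\in\mathbb R^m$, define
$$K^0=\{(x,t):x'\in\rho P,\ 0\le t\le1\},\qquad K^u=K^0\cap\{u\cdot x'+2\rho(t-1)\le\rho/2\}.$$
Both use at most $k$ rules, and $K^0$ has score zero. The added rule removes nothing at $t=0$, so $K^u$ has score
$$s(u)=\Pr[X\in\rho P,\ u\cdot X>\rho/2].$$

*Many instances have large score.* Let $\chi(\theta)=\omega(v_1>\theta)$ and $q=(3/4)^{m/2}$. The density of $v_1$ is proportional to $(1-v_1^2)^{(m-3)/2}$. Consequently $\chi(\theta)=qe^{O(\eta L)}$ whenever $|\theta-1/2|\le3\eta$, with the error term of either sign.

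If $X$ is in the chosen shell and $X/|X|\in P$, then $X\in\rho P$. So, for an absolute constant $C_1$ and $E=e^{C_1\eta L}$,
$$\mathbb E_u\,s(u)\ge e^{-O(\eta L)}\,\omega(P)\,\chi\!\left(\tfrac1{2(1-\eta)}\right)\ge q/E,$$
$$\max_u s(u)\le\chi\!\left(\tfrac{1/2}{1+2\eta}\right)\le\chi\!\left(\tfrac{1/2-\eta}{1+2\eta}\right)\le qE.\tag{1}$$

Let $m$ be the largest integer with $q\ge2\epsilon E$. Then $q\le3\epsilon E$. Also $m\in[L,7L]$, because $\eta$ is small and $6<2/\ln(4/3)<7$. The set $U=\{u:s(u)>\epsilon\}$ satisfies
$$2\epsilon\le\mathbb E_u\,s(u)\le\epsilon+3\epsilon E^2\omega(U),$$
so $\omega(U)\ge1/(3E^2)$.

*One query rarely distinguishes.* Given a query $p$, let $z\in\rho P$ consist of the first $m$ coordinates of its projection onto $K^0$. Suppose $u\cdot z<(1/2-\eta)\rho$. Then $K^0$ and $K^u$ give the same answer:

- If $p\notin K^0$, its projection onto $K^0$ lies in $K^u$, so it is also the projection onto $K^u$.
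- If $p\in K^0$, its distance $r$ to $\partial K^0$ is at most $\eta\rho$. The closed ball of radius $r$ about $p$ lies in $K^0$, and the added rule holds strictly on it. The two sets coincide near this ball, so they have the same nearest boundary points.

By (1), for $u$ uniform in $U$ a fixed query distinguishes them with probability at most $qE/\omega(U)\le9\epsilon E^4$.

Now fix the auditor's random choices and consider its $T$ queries on $K^0$. Its run on $K^u$ differs with probability at most $9T\epsilon E^4$. Averaged over the random choices, the runs must differ with probability at least $1/3$. Hence $T\ge\epsilon^{-1+4C_1\eta}/27$, and the factor $27$ can be absorbed into the exponent. ∎

### A.3 Nets for Log-Concave Populations

**Proof of Lemma 4.** Let $H=\{f>\theta\}$ with $f$ linear, and let $F(r)=\mu(Q\cap\{f>r\})$. Then $A^{-1}H=\{f>(1-\eta)\theta+\eta f(m)\}$ and $F(f(m))\ge w$. By F1,
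$$\frac{\mu(Q\cap A^{-1}H)}{\alpha^{1-\eta}w^\eta}\ge\left(\frac{F(\theta)}\alpha\right)^{1-\eta}\ge\min\left\{1,\frac{F(\theta)}\alpha\right\}.\qquad∎$$

**Proof of Theorem 5 for general $\mu$.** Write $P=\{\psi_i\ge0\text{ for all }i\}$ with nonconstant affine functions $\psi_i$, and set
$$\eta=\min\{1/4,\ (\ell/(16k))^4\}.$$
Start with the single cell $P$ and process the constraints in order, discarding null sets. At step $i$, let $\bar\psi$ be the conditional mean of $\psi_i$ on a current cell. Split that cell into the convex bands
$$\eta^{j+1/2}\bar\psi\le\psi_i<\eta^{j-1/2}\bar\psi,\qquad j\in\mathbb Z.$$

By F4 and Markov's inequality, the conditional probabilities of the bands satisfy $q_j\le\eta^{|j|-1/2}$ for $j\ne0$. Hence $\sum_j\sqrt{q_j}\le1+4\eta^{1/4}$. The inequality $q^{1-\eta}\le(1-2\eta)q+2\eta\sqrt q$ then gives $\sum_jq_j^{1-\eta}\le1+8\eta^{5/4}$. After all steps, the final cells satisfy
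$$\sum_Q\mu(Q)^{1-\eta}\le e^{8k\eta^{5/4}}\le e^{\eta\ell/2}.\tag{2}$$

Let $Q$ be a final cell, with centroid $m_Q$ and $N=\mu(Q)/\alpha$. Every $x\in Q$ has $\psi_i(x)\ge\eta\psi_i(m_Q)$ for all $i$. The stretch about $m_Q$ therefore maps $Q$ into $P$.

If $N\ge4$, stretch the trivial $\alpha(N/4)^\eta$-net of $Q$. By F2 and Lemma 4 with $w=\mu(Q)/4$, this gives an $\alpha$-net. If $N<4$, use the trivial $\alpha$-net. In both cases the size is at most $4^\eta N^{1-\eta}$. By (2), the sum of these nets has size at most $2\alpha^{-1+\eta/2}$.

Before stretching, the sum is dominated by $\mu/\alpha$. Jensen's inequality gives $\sum_Q\mu(Q)(u\cdot m_Q)^2\le1$, so the second moment after stretching is $O(1/\alpha)$. ∎

### A.4 Influence of Small Gaussian Polytopes

We reveal most of a Gaussian sample and examine its remaining distribution. That distribution is narrow in only a few directions, and in the other directions its mean is well separated from every facet.

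**Proof of Theorem 6.** Write $Q=\{a_i\cdot x\le b_i\text{ for all }i\}$ with unit vectors $a_i$. Put
$$\kappa^2=\ln(e+2k/D),\qquad\sigma=1/(24\kappa),\qquad\rho^2=1-\sigma^2.$$
Let $X=Y+\sigma G$, where $Y\sim N(0,\rho^2\mathrm{Id})$ and $G\sim\gamma$ are independent. Unless stated otherwise, expectations are conditioned on $X\in Q$.

Given $Y$, the law of $X$ is $N(Y,\sigma^2\mathrm{Id})$ conditioned on $Q$. Let $m,\Sigma,J$ be as in F5, and put $\xi=Y-m$. Since $\mathbb Ee^J=1/\gamma(Q)$, we have
$$\mathbb EJ\le D,\qquad\mathbb E|\xi|^2\le2\sigma^2D.\tag{3}$$

We can also write $Y=\rho^2X+\sigma\rho G'$, with $G'\sim\gamma$ independent of $X$. Computing $\mathbb E[Y\cdot(Y-X)]$ and $\mathbb E|Y-X|^2$ from this representation gives
$$\mathbb E[Y\cdot\xi]=\sigma^2\rho^2I(Q),\qquad\mathbb E\operatorname{tr}(\sigma^2\mathrm{Id}-\Sigma)=\sigma^4I(Q)+\mathbb E|\xi|^2.\tag{4}$$

Fix $Y$. Let $\psi_i=b_i-a_i\cdot m$, and let $w_i\ge0$ be $\sigma^2$ times the integral of the conditional density over facet $i$. Redundant constraints get weight zero. Apply the divergence theorem to the density, and to the density multiplied by $x-m$. This yields
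$$\xi=\sum_iw_ia_i,\qquad\operatorname{tr}(\sigma^2\mathrm{Id}-\Sigma)=\sum_iw_i\psi_i.\tag{5}$$

*An exceptional subspace.* Start with $W=\{0\}$. Let $a_i^\perp$ denote the component of $a_i$ orthogonal to the current $W$. As long as possible, add to $W$ the first $a_i$ that satisfies
$$\text{(i)}\quad|a_i^\perp\cdot Y|>4\kappa|a_i^\perp|\qquad\text{or}\qquad\text{(ii)}\quad\psi_i<(\sigma/e)|a_i^\perp|.$$
Each step increases the dimension. Assign one applicable type to each step, and let $j_1,j_2$ count the two types. The normalized vectors $a_i^\perp$ from these steps form an orthonormal basis of the final $W$. Writing $\Pi_W$ for orthogonal projection, we get
$$|\Pi_WY|^2\ge16\kappa^2j_1.\tag{6}$$

In this basis, $\det\Sigma_W$ is the product of the residual variances after linear regression on earlier coordinates. Each factor is at most $\sigma^2$, by F5. For a step of type (ii), F4 bounds the factor by
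$$\frac{\operatorname{Var}(a_i\cdot X\mid Y)}{|a_i^\perp|^2}\le\frac{\psi_i^2}{|a_i^\perp|^2}\le\frac{\sigma^2}{e^2}.$$
Thus F5 gives $J\ge j_2-(j_1+j_2)/2$, that is,
$$j_2\le j_1+2J.\tag{7}$$

For a set $S$ of constraints, let $\Pi_S$ project onto the span of their normals. Define
$$Z=\max_S\big(|\Pi_SY|^2/4-\kappa^2|S|\big).$$
Without conditioning, $\mathbb Ee^{|\Pi_SY|^2/4}\le2^{|S|/2}$, so $\mathbb Ee^Z\le(1+\sqrt2e^{-\kappa^2})^k\le e^D$. Conditioning costs a factor of at most $e^D$, and hence $\mathbb EZ\le2D$. By (6) and (7),
$$|\Pi_WY|^2\le4Z+4\kappa^2(j_1+j_2)\le4Z+\tfrac12|\Pi_WY|^2+8\kappa^2J.$$
Therefore
$$\mathbb E|\Pi_WY|^2\le32\kappa^2D.\tag{8}$$

*Conclusion.* When the process stops, every $i$ satisfies $a_i^\perp\cdot Y\le4e\kappa\psi_i/\sigma$. By (5),
$$Y\cdot\xi\le|\Pi_WY|\,|\xi|+\frac{4e\kappa}\sigma\operatorname{tr}(\sigma^2\mathrm{Id}-\Sigma).$$
Take expectations and use Cauchy–Schwarz with (3), (4) and (8):
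$$\sigma^2\rho^2I(Q)\le8\kappa\sigma D+4e\kappa\sigma^3I(Q)+8e\kappa\sigma D.$$
This gives $(\rho^2-e/6)I(Q)\le720\kappa^2D$. Since $\rho^2-e/6\ge1/2$, the theorem follows. ∎

### A.5 Nets for Gaussian Populations

**Proof of Theorem 5 for $\mu=\gamma$.** For $\ell<9$ use the trivial net. Otherwise set
$$B=2\ell+\min\{n,\ 1440\,\ell\ln(e+4k/\ell)\},$$
$$\eta=\frac1{20B},\qquad g=\frac{\eta\ell}3\le\frac1{120},\qquad\beta_0=\frac g{6\ln(2k+1)}.$$
Call a set a *cell* if it is an intersection of closed halfspaces whose normals are those of $P$ or their negatives. A cell needs at most $2k$ halfspaces.

*Shrinking a cell.* Let $Q$ be a cell with centroid $m$ and $\gamma(Q)\ge2\alpha$. Put $Q_r=m+r(Q-m)$, with centroid $m_r$. A change of variables and differentiation give
$$r\frac d{dr}\ln\gamma(Q_r)=I(Q_r)+m_r\cdot m.$$
While $\gamma(Q_r)\ge\alpha$, F5 gives $|m_r|,|m|\le\sqrt{2\ell}$. Theorem 6 and the trivial bound $I\le n$ then bound the right side by $B$. Since $B\eta/(1-\eta)<\ln(10/9)$, the measure cannot fall to $0.9\gamma(Q)$ for $r\in[1-\eta,1]$.

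Hence $Q'=Q_{1-\eta}$ contains a fraction $q_0\ge0.9$ of the mass of $Q$. By F2, each closed halfspace containing $m$ meets $Q'$ in measure at least $(1/e-0.1)\gamma(Q)\ge\gamma(Q)/4$.

*The recursion.* We claim that for every cell $Q$ and every $a\ge\alpha$, there is an $a$-net for $Q$, supported in $Q$, of size at most
$$e^{\beta_0\ell/2}N^{1-\beta_0},\qquad\text{where }N=\gamma(Q)/a.$$

If $N\le e^{\ell/2}$, the trivial net suffices. Otherwise form $Q'$. Split $Q\setminus Q'$ according to the first violated constraint of $Q'$. Up to null sets, this gives at most $2k$ cells, with mass fractions $q_i\le0.1$ for $i\ge1$. Construct $a$-nets for them recursively.

For $Q'$, recursively construct an $a(N/4)^\eta$-net and stretch it about $m$. By Lemma 4, the result is an $a$-net for $Q'$, and it is supported in $Q$.

Since $N/4\ge e^{\ell/3}$, the recursive call for $Q'$ has parameter at most $q_0e^{-g}N$. Every call thus reduces $N$ by a factor of at least $e^g$, and the recursion terminates. By induction, the total size divided by the claimed bound is at most
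$$(q_0e^{-g})^{1-\beta_0}+\sum_{i\ge1}q_i^{1-\beta_0}\le(2k+1)^{\beta_0}-0.9(1-e^{-g/2})=e^{g/6}-0.9(1-e^{-g/2})\le1.$$
This proves the claim. For $Q=P$ and $a=\alpha$ it gives size at most $\alpha^{-1+\beta_0/2}$, as required.

*Second moments.* The terminal cells are disjoint up to null sets, so their trivial nets sum to at most $\gamma/\alpha$. Each undergoes at most $\ell/(2g)+1\le3/\eta$ stretches, whose centers have norm at most $\sqrt{2\ell}$. The composition of these stretches has the form $x\mapsto rx-(r-1)y$, with $1\le r\le e^6$ and $|y|\le\sqrt{2\ell}$. Thus $\int(u\cdot z)^2d\nu=O(\ell/\alpha)=O(\alpha^{-2})$. ∎

### A.6 The Auditor

**Proof of Theorem 2.** We describe one run of `AlgPoly`, which detects $s(h)>\epsilon$ with probability at least $1/2$. The full auditor makes $\lceil\log_2(1/\delta)\rceil$ independent runs and answers `Yes` if any run does.

A run answers `Yes` only after verifying a responsive point drawn from a distribution absolutely continuous with respect to $\mu$. It therefore answers `No` almost surely when $s(h)=0$. It also answers `No` if the DS reports a constant classifier, or if any step below fails within its stated budget. From now on, assume $s(h)>\epsilon$.

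Write the rules as $\psi_i(p)\ge0$, where the $\psi_i$ are affine with unit normals. Call $\min_i\psi_i(p)$ the *margin* of $p$. Counterfactuals provide the following information:

- If $p\notin K$, they give $\operatorname{dist}(p,K)$ and a closed halfspace that contains $K$ but not $p$.
- If $p$ has positive margin, they give that margin and a rule attaining it.

For the analysis, let $\|p\|$ be the length of the projection of $p$ onto the span of the normals. This span has dimension at most $k$. Put $R=(k/\epsilon)^{C_2}$ for a large constant $C_2$.

*Cutting.* Phases 1 and 2 search for a target set using a log-concave distribution $\pi$. They maintain a convex set $G$ containing the target, initially the whole space. Call a point *central* if every closed halfspace containing it meets $G$ in measure at least $\pi(G)/4$. By F2 and F3, all points near the centroid of $G$ are central.

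Each step draws a query from $\pi$ conditioned on being central. If the answer supplies a closed halfspace containing the target but not the query, we intersect $G$ with it. This multiplies $\pi(G)$ by at most $3/4$.

**Phase 1: find an accepted applicant.** For each $a\in\{0,1\}$, use cutting with $\pi=\mu$, target $K_a$ and queries $(x,a)$. Stop upon acceptance or when $\mu(G)\le\epsilon/2$.

Some slice has measure above $\epsilon/2$, so $O(L)$ queries find an accepted applicant $x^*$. Centrality and Chebyshev's inequality give $|x^*|\le\sqrt{8/\epsilon}$. If $x^*$ is responsive, answer `Yes`. Otherwise $x^*\in K_0\cap K_1$.

In the latter case, we claim that some point $c_0$ with $|c_0|\le R$ has margin at least $2/R$. Choose $a$ with $\mu(K_a)>\epsilon/2$, and let $r=\epsilon/(4k)$. By F3, the centers of the radius-$r$ balls inside $K_a$ form a convex set of measure at least $\epsilon/4$. By Cauchy–Schwarz, its centroid $x_0$ has norm at most $2/\sqrt\epsilon$. Hence $|x_0-x^*|\le\rho:=5/\sqrt\epsilon$.

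Consider a rule with unit normal $(u,v)$. Its values at $(x_0,a)$ and $(x^*,1-a)$ are nonnegative. The first is at least $r|u|$, and the two differ by at least $|v|-\rho|u|$. If $|u|\le1/(4\rho)$, this difference is at least $1/2$. In either case their sum is at least $r/(4\rho)$. The midpoint of the two points can therefore serve as $c_0$.

**Phase 2: find a point with margin.** Use cutting with $\pi=N(0,R^2\mathrm{Id}_{n+1})$, taking as target the points of margin at least $1/R$. The target contains $\{p:\|p-c_0\|\le1/R\}$. Integrating the density over this ball in at most $k$ dimensions shows that the target has measure at least $R^{-4k}$.

Queries almost surely avoid the boundary hyperplanes. A rejected query gives a valid cut. An accepted query of margin below $1/R$ gives the valid cut $\{\psi_i\ge1/R\}$. Thus $O(k\ln R)$ queries find a point $c$ of margin at least $1/R$. Centrality and the Gaussian tail bound give $|c|\le R^2$.

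*Extracting a rule.* Let $P$ be the intersection of the known rules. Suppose $z\in P\setminus K$ and $\|z\|\le R^2$. We show that $O(\ln R)$ queries reveal a new rule.

Let $\Delta=\operatorname{dist}(z,K)$, which the auditor knows. Put $p_\theta=z+\theta(c-z)$, and let $\theta^*\in(0,1)$ be the least parameter with $p_{\theta^*}\in K$. Since $K$ is invariant in directions orthogonal to all normals, $\Delta\le\theta^*\|c-z\|\le2R^2\theta^*$. Also $\psi_i(p_\theta)\ge-\Delta+\theta/R$ on $[0,1]$, so $\theta^*\le R\Delta$.

Bisection on $[0,\min\{1,R\Delta\}]$ therefore finds, in $O(\ln R)$ queries, a parameter $\theta\le1$ with
$$0<\theta-\theta^*\le\frac{\Delta}{8R^5}\le\frac{\theta^*}{4R^3}.$$
The point $p_\theta$ has positive margin, and every known rule has value at least $\theta/R$ there. A rule that is tight at $p_{\theta^*}$ has value at most $2R^2(\theta-\theta^*)<\theta/R$. Hence the counterfactual of $p_\theta$ reveals a new rule.

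**Phase 3: collect the rules that matter.** Let $\alpha=\epsilon/(8k)$, and let $\tau=O(\alpha^{-1+\beta})$ be the size bound of Theorem 5. We may use the exponent of Theorem 2 here, because $\ln(1/\alpha)\ge L$. Start with $P=\mathbb R^{n+1}$ and repeat the following round.

1. For each $a\in\{0,1\}$ with $\mu(P_a)>\alpha$, normalize the net of $P_a$ to a probability measure. Draw $M=\lceil\tau\ln(8k+8)\rceil$ points $x$ from it and query $(x,a)$.
2. If a query is rejected, extract a new rule and add it to $P$. Otherwise stop.

There are at most $k+1$ rounds. Each net used has size at least one, so each sample $z=(x,a)$ satisfies $\mathbb E\|z\|^2=O(k\alpha^{-2})$. For large $C_2$, Markov's inequality shows that all samples have $\|z\|\le R^2$, except with probability $1/100$.

If $\mu(P_a\setminus K_a)>\epsilon/8$, then some rule is violated on a subset of $P_a$ of measure above $\alpha$. Since $K_a$ is nonempty, the violations form an open halfspace. Each sample hits it with probability at least $1/\tau$, so the round misses it with probability at most $1/(8k+8)$.

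Consequently, except with probability $1/8+1/100$, the phase ends with $\mu(P_a\setminus K_a)\le\epsilon/8$ for both $a$.

**Phase 4: decide.** Draw $x$ from $\mu$ conditioned on $P_0\triangle P_1$, and answer `Yes` exactly when $x$ is responsive. The sets $P_0\triangle P_1$ and $K_0\triangle K_1$ agree outside a set of measure at most $\epsilon/4$. Hence $x$ is responsive with probability at least $3/4$.

The run fails with probability at most $1/8+1/100+1/4<1/2$. Its number of queries is $O(k(M+\ln R))=O(k^2\ln k\cdot\epsilon^{-1+\beta})$. ∎

### A.7 The Threshold

**Proof of Corollary 3.**

1. If $k=O(L)$, then $\beta$ in Theorem 2 is bounded below, and the prefactor is polylogarithmic in $1/\epsilon$. Otherwise $\lambda\to\infty$ along a subsequence. Since $T^*$ is nondecreasing in $k$, we may reduce $k$ so that $\lambda\le1/\epsilon$ while still $\lambda\to\infty$. Theorem 1 gives $T^*\ge\epsilon^{-1+o(1)}$ on that subsequence.

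2. Fix $\lambda_1\ge\max\{7,\lambda_0\}$ with $C\ln\ln\lambda_1/\ln\lambda_1\le1/2$. An auditor for $\epsilon$ is also an auditor for $\epsilon'=e^{-k/\lambda_1}\ge\epsilon$. For large $k$, Theorem 1 applies to $\epsilon'$ and gives $T^*\ge e^{k/(2\lambda_1)}$.

3. In this range $\ln\lambda=\Theta(\ln k)$, so Theorem 1 gives the upper bound on $\beta^*$. Also $\ln^3k=o(L)$, so the prefactor in Theorem 2 is $\epsilon^{-o(1/\ln^2k)}$. The Gaussian case of that theorem gives both lower bounds. ∎
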